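# A linear bound on the number of subproblems for restricted regression with an arbitrary design and a well-conditioned loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Clark solved the restricted least squares problem through a sequence of unrestricted subproblems and proposed the same approach for other strictly convex objectives. He proved that the number of subproblems is linear under an assumption about the run of his algorithm. This paper proves a linear bound under an assumption on the loss instead.

The design is any known matrix with $n$ independent columns. The loss has known upper and lower curvature bounds with ratio $\kappa$, and is otherwise accessible only through subproblem solutions and their Kuhn–Tucker multipliers. A randomized algorithm finds the exact optimum after an expected $O(n\kappa^{7/2}\log 2\kappa)$ subproblems. The bound does not involve the conditioning of the design, the size of the data or any non-degeneracy margin. For every $\kappa>1$, an algorithm which is always correct needs an expected $n/2$ subproblems on some instance. Only subproblems are counted: the work between them does not use the loss, but is not shown to be polynomial.

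## 1. Introduction

**1.1. THE PROBLEM.** Consider the restricted regression problem

$$
\begin{aligned}&\text{Minimize}\quad L(\lambda)=\varphi(X\lambda),\\ &\text{subject to}\quad \lambda\ge 0,\end{aligned}\tag{P}
$$

where $X$ is a known $m\times n$ matrix of rank $n$. The loss $\varphi$ is differentiable and satisfies

$$
\tfrac12\|v-x\|^2\le \varphi(v)-\varphi(x)-\langle\nabla\varphi(x),v-x\rangle\le\tfrac{\kappa}{2}\|v-x\|^2\tag{1}
$$

for all $v,x$, with a known $\kappa\ge1$. Any two known positive curvature bounds can be brought to this form by scaling $\varphi$. Examples are $\varphi(x)=\sum_i\ell_i(y_i-x_i)$ with $1\le \ell_i''\le\kappa$, and asymmetrically weighted least squares. The loss need not be separable or belong to a parametric family.

For $J\subseteq\{1,\dots,n\}$, the *subproblem* $P^J$ is to minimize $L$ subject only to $\lambda_j=0$ for $j\in J$. Solving it yields the minimizer $\lambda^J$ and the Kuhn–Tucker vector $u^J=\nabla L(\lambda^J)$. No other access to $\varphi$ is allowed. The question is how many subproblems are needed to solve P exactly.

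Clark [4] measured his least squares algorithm by this count. He proved a bound of $2n$, provided that no feasible iterate violates more than one Kuhn–Tucker inequality. He also observed that the method carries over to other strictly convex objectives, and he left absolute bounds open. The closely related algorithm of Lawson and Hanson [10] has since been shown to take exponentially many steps on some least squares problems, by Disser and Mosis [5].

Known positive results usually depend on the data. Moré and Toraldo [11] alternate gradient projection with minimization on a face. Dostál and Schöberl [6] obtain a rate for a method of this kind, in terms of the condition number of the Hessian of $L$. The exact method of Granot and Skorin-Kapov [8] is for quadratic objectives, and its bound depends on the size of the matrix entries. Jiang's oracle method [9] assumes rational minimizers of bounded complexity.

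For a non-quadratic loss and an arbitrary real design, the best published data-independent bound known to us is $\exp(O(\sqrt n))$, from Gärtner's algorithm for abstract optimization problems [7]. In the related abstract model which reveals only improving directions on a cube, Baligács, Disser and Mosis [1] have shown that $n^{\Omega(\log n)}$ queries are necessary.

Under assumption (1), this paper proves the following.

(i) The distance to the optimum can be reduced by a factor $\epsilon$ with $O(\kappa^{7/2}\log(2\kappa/\epsilon))$ subproblems, whatever the dimension and the design (Theorem 1). Distance is measured between fitted vectors $X\lambda$.

(ii) The exact optimum can be found with an expected $O(n\kappa^{7/2}\log2\kappa)$ subproblems (Theorem 3 and its corollary). If the optimal index set differs from an initial guess in $k$ places, the factor $n$ can be replaced by $(k+1)\log(n+1)$.

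(iii) For each fixed $\kappa>1$, the order $n$ is best possible (Theorem 4).

The columns of $X$ may be arbitrarily close to dependent, so $L$ itself may be arbitrarily ill-conditioned.

These are bounds on access to the loss. Between subproblems the algorithm computes Euclidean projections, which are restricted least squares problems on columns of $X$. For (ii) it also samples from a list of up to $2^n$ index sets. Neither operation is counted. In particular, nothing is gained for least squares itself, where one projection solves P.

Section 2 develops the algorithm and Section 3 counts its subproblems. Section 4 proves the lower bound, Section 5 treats general linear constraints, and Section 6 records what remains open.

**1.2. NOTATION.** It is convenient to work with $x=X\lambda$. Let $E$ be the column space of $X$, let $C=\{X\lambda:\lambda\ge0\}$, and regard $\varphi$ as a function on $E$. It still satisfies (1). Its gradient at $X\lambda^J$ is $X(X^{\mathrm T}X)^{-1}u^J$, so this gradient is known once $P^J$ is solved. The index sets $J$ correspond one to one to the faces of $C$.

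Apart from the corollary in Section 3, the upper bounds use only that $C$ is a non-empty polyhedron in a Euclidean space $E$. Faces are non-empty, and $C$ counts as a face. We write:

- $A_F$ for the affine hull of a face $F$;
- $Q_F$ for the orthogonal projector onto the subspace parallel to $A_F$;
- $\Pi_F(z)$ for the point of $F$ nearest to $z$;
- $F(b)$ for the face having $b\in C$ in its relative interior;
- $P^F$ for the subproblem of minimizing $\varphi$ on $A_F$, which returns the minimizer $x^F$ and the gradient $g^F=\nabla\varphi(x^F)$;
- $x^*$ for the minimizer of $\varphi$ on $C$, with $g^*=\nabla\varphi(x^*)$ and $F^*=F(x^*)$.

Thus $Q_Fg^F=0$, $Q_{F^*}g^*=0$ and $x^{F^*}=x^*$.

**1.3. PROJECTIONS AND CURVATURE.** Projection onto a closed convex set does not increase distances. If $a=\Pi_F(z)$, then

$$
F(a)\subseteq F\quad\text{and}\quad Q_{F(a)}(z-a)=0,\tag{2}
$$

because $a$ is the point of $F(a)$ nearest to $z$ and is relatively interior to that face.

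A differentiable convex function satisfying the upper inequality in (1) with a constant $\beta$ in place of $\kappa$ has a $\beta$-Lipschitz gradient [12, Theorem 2.1.5]. Applying this to $\varphi$ and to $\kappa\|\cdot\|^2-\varphi$ gives

$$
\|\nabla\varphi(v)-\nabla\varphi(x)\|\le\kappa\|v-x\|,\tag{3}
$$

$$
\|\nabla\varphi(v)-\nabla\varphi(x)-2\kappa(v-x)\|\le(2\kappa-1)\|v-x\|.\tag{4}
$$

Adding two instances of the lower inequality in (1) gives

$$
\langle\nabla\varphi(v)-\nabla\varphi(x),v-x\rangle\ge\|v-x\|^2.\tag{5}
$$

## 2. The new algorithm

**2.1. OPTIMALITY CONDITIONS.** The Kuhn–Tucker test is needed in a quantitative form. For $x\in E$, put

$$
T(x)=\Pi_C\Big(x-\frac{\nabla\varphi(x)}{2\kappa}\Big),\qquad r(x)=\|x-T(x)\|.
$$

Both can be computed when $x$ is the solution of a solved subproblem. The following error bound is of a standard type; see Pang [13].

**LEMMA 1.** *For every $x\in E$,*

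$$
\tfrac12 r(x)\le\|x-x^*\|\le2\kappa\, r(x).
$$

**PROOF.** Optimality gives $T(x^*)=x^*$. By (4),

$$
\|T(x)-x^*\|\le\Big(1-\frac1{2\kappa}\Big)\|x-x^*\|.
$$

Both inequalities now follow from the triangle inequality. ∎

**2.2. RESTRICTING THE FACE.** Lemma 1 of [4] moves a feasible point towards a subproblem solution and stops when the first variable reaches zero. This may use one subproblem for each variable removed. Here the point moves a fixed fraction of the way and is projected back, so that many variables can be removed at once.

The projection may increase $\varphi$. However, it acts only in directions which are then lost from the face, and the component of the gradient in those directions can be used to pay for the increase. To this end, define for $b\in C$

$$
\gamma=\frac1{20\kappa^{3/2}},\qquad h(b)=\|Q_{F(b)}\nabla\varphi(b)\|,\qquad M(b)=\varphi(b)-\varphi(x^*)+\gamma h(b)^2 .
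$$

The merit function $M$ is used only in the analysis.

For a given $b\in C$, write

$$
F=F(b),\quad x=x^F,\quad g=g^F,\quad d=\|b-x\|,\quad \Gamma=\varphi(b)-\varphi(x).
$$

Then $\langle g,b-x\rangle=0$, and

$$
d^2\le2\Gamma,\qquad h(b)^2\le2\kappa\Gamma,\qquad d\le h(b)\le\kappa d.\tag{6}
$$

The first inequality follows from (1). For the second, apply the upper bound in (1) to the step from $b$ to $b-Q_F\nabla\varphi(b)/\kappa$, and note that this point lies in $A_F$ and so has value at least $\varphi(x)$. The last two follow from (5) and (3), since $Q_Fg=0$.

**LEMMA 2.** *Let $b'=\Pi_F\big(b+\gamma(x-b)\big)$. Then*

$$
M(b')\le M(b)-\gamma d^2/8.
$$

**PROOF.** Put $z=b+\gamma(x-b)$ and $c=b'-z$. Convexity gives $\varphi(z)\le\varphi(b)-\gamma\Gamma$. Since $b\in F$,

$$
\|c\|\le\gamma d,\qquad\|b'-b\|\le\gamma d.
$$

By (2), $R=Q_F-Q_{F(b')}$ is an orthogonal projector. Both $z$ and $b'$ lie in $A_F$, so (2) also gives $Rc=c$. Let $q=\|R\nabla\varphi(b')\|$. By convexity,

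$$
\varphi(b')\le\varphi(z)+\langle\nabla\varphi(b'),c\rangle\le\varphi(b)-\gamma\Gamma+\gamma dq.
$$

By Pythagoras' theorem, (3) and (6),

$$
\begin{aligned}
h(b')^2+q^2=\|Q_F\nabla\varphi(b')\|^2&\le\big(h(b)+\kappa\gamma d\big)^2\\
&\le h(b)^2+(4\kappa^{3/2}\gamma+2\kappa^2\gamma^2)\Gamma\\
&\le h(b)^2+\Gamma/4 .
\end{aligned}
$$

Combining these, and using $dq-q^2\le d^2/4$ and $\Gamma\ge d^2/2$,

$$
M(b')-M(b)\le\gamma\big(-\tfrac34\Gamma+dq-q^2\big)\le-\gamma d^2/8 .\qquad∎
$$

**2.3. LEAVING THE FACE.** Constraints are released by a gradient projection step. The step starts from a subproblem solution, which may be infeasible, because gradients are known only at such points. For $x\in E$, let

$$
m_x(v)=\varphi(x)+\langle\nabla\varphi(x),v-x\rangle+\kappa\|v-x\|^2 .
$$

The minimizer of $m_x$ on $C$ is $T(x)$.

**LEMMA 3.** *If $x\in E$ and $a=T(x)$, then*

$$
M(a)\le m_x(a)-\varphi(x^*)\le\kappa\|x-x^*\|^2.
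$$

**PROOF.** By (2), $Q_{F(a)}\big(\nabla\varphi(x)+2\kappa(a-x)\big)=0$. Hence (4) gives $h(a)\le2\kappa\|a-x\|$, and so

$$
\gamma h(a)^2\le\tfrac\kappa2\|a-x\|^2.
$$

Adding this to the upper bound for $\varphi(a)$ in (1) proves the first inequality. The second follows from

$$
m_x(a)\le m_x(x^*)\le\varphi(x^*)+\kappa\|x^*-x\|^2.\qquad∎
$$

The two moves are combined by a test similar in spirit to the proportioning test of [6]. Given $b\in C$, solve $P^{F(b)}$ and let $x,g,d$ be as in Section 2.2. Compute $a=T(x)$ and

$$
\delta=m_x(b)-m_x(a)=\langle g,b-a\rangle+\kappa\big(d^2-\|a-x\|^2\big)\ge0 .
$$

Then put

$$
b^+=\begin{cases}a&\text{if }\delta\ge2\kappa d^2,\\ \Pi_{F(b)}\big(b+\gamma(x-b)\big)&\text{otherwise.}\end{cases}\tag{7}
$$

This *descent step* uses one subproblem and at most two projections. It needs no values of $\varphi$.

**THEOREM 1.** *Assume (1), and let $\theta=1/(2880\,\kappa^{7/2})$. For every $b\in C$,*

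$$
M(b^+)\le(1-\theta)M(b).
$$

*Moreover, let $\bar x$ be any subproblem solution, and put $b_0=T(\bar x)$, $b_{j+1}=b_j^+$ and $x_j=x^{F(b_j)}$. Then*

$$
\|x_j-x^*\|^2\le40\,\kappa^{5/2}e^{-\theta j}\,\|\bar x-x^*\|^2 .\tag{8}
$$

**PROOF.** Let $\omega=\max(\delta,2\kappa d^2)$. We show that $M$ falls by an amount proportional to $\omega$, and then bound $M(b)$ by a multiple of $\omega$.

We have $m_x(b)=\varphi(x)+\kappa d^2\le\varphi(b)+\kappa d^2$. In the first case of (7), Lemma 3 therefore gives

$$
M(b^+)\le M(b)+\kappa d^2-\delta\le M(b)-\omega/2.
$$

In the second case $\omega=2\kappa d^2$, and Lemma 2 applies. In either case,

$$
M(b^+)\le M(b)-\frac{\gamma\,\omega}{16\kappa}.\tag{9}
$$

Next, let $D=\|b-x^*\|$, $t=1/(4\kappa)$ and $v=b+t(x^*-b)\in C$. Since $a$ minimizes $m_x$ on $C$,

$$
\delta\ge m_x(b)-m_x(v)\ge t\langle g,b-x^*\rangle-2\kappa t\,dD-\kappa t^2D^2 .
$$

Thus

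$$
\langle g,b-x^*\rangle\le4\kappa\delta+2\kappa dD+D^2/4.
$$

By (1) and (3),

$$
\begin{aligned}
\varphi(b)-\varphi(x^*)&\le\langle\nabla\varphi(b),b-x^*\rangle-D^2/2\\
&\le4\kappa\delta+3\kappa dD-D^2/4\\
&\le4\kappa\delta+9\kappa^2d^2 .
\end{aligned}
$$

Also $\gamma h(b)^2\le\kappa^2d^2$ by (6). Hence $M(b)\le4\kappa\delta+10\kappa^2d^2\le9\kappa\omega$. Together with (9), this proves the first assertion, because $\gamma/(144\kappa^2)=\theta$.

Finally, $\langle g^*,b-x^*\rangle\ge0$, so (1) gives $D^2\le2\big(\varphi(b)-\varphi(x^*)\big)$. Since $d\le h(b)$,

$$
\|x-x^*\|^2\le2D^2+2h(b)^2\le\frac2\gamma M(b).
$$

Apply this at $b_j$. Lemma 3 gives $M(b_0)\le\kappa\|\bar x-x^*\|^2$, and (8) follows. ∎

**2.4. A PRUNING RULE.** There are finitely many subproblem solutions, so (8) implies that descent eventually produces $x^*$. This gives no absolute bound, since the other solutions may lie at many widely separated distances from $x^*$. To pass over these scales we return to pruning.

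For a face $G$ and a point $x\in E$, define

$$
\rho_G(x)=\kappa\,\operatorname{dist}(x,A_G)+\|Q_G\nabla\varphi(x)\| .
$$

If $x$ is the solution of one solved subproblem, then $\rho_G(x)$ can be computed for every $G$ without solving another. The unknown numbers $\rho_G(x^*)$ rank the faces, and $\rho_{F^*}(x^*)=0$.

**LEMMA 4.** *For every face $G$, $\ \|x^G-x^*\|\le\rho_G(x^*)$.*

**PROOF.** Let $e=x^G-x^*$, and let $w$ be the point of $A_G$ nearest to $x^*$. Then $x^G-w=Q_Ge$. By (5), (3) and $Q_Gg^G=0$,

$$
\begin{aligned}
\|e\|^2&\le\langle g^G-g^*,x^G-w\rangle+\langle g^G-g^*,w-x^*\rangle\\
&\le\|Q_Gg^*\|\,\|e\|+\kappa\|e\|\operatorname{dist}(x^*,A_G).\qquad∎
\end{aligned}
$$

Say that $x$ *fathoms* $G$ if $\rho_G(x)>4\kappa^2r(x)$.

**THEOREM 2.** *Assume (1). No point fathoms $F^*$. If $F$ is a face and*

$$
r(x)<\frac{r(x^F)}{16\kappa^2},\tag{10}
$$

*then $x$ fathoms every face $G$ with $\rho_G(x^*)\ge\rho_F(x^*)$.*

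**PROOF.** By (3) and Lemma 1,

$$
|\rho_G(x)-\rho_G(x^*)|\le2\kappa\|x-x^*\|\le4\kappa^2r(x)
$$

for every $G$. Taking $G=F^*$ proves the first assertion. For the second, Lemmas 4 and 1 and inequality (10) give

$$
\rho_G(x^*)\ge\rho_F(x^*)\ge\|x^F-x^*\|\ge\tfrac12r(x^F)>8\kappa^2r(x).
$$

Hence $\rho_G(x)>4\kappa^2r(x)$. ∎

Thus an improvement by a fixed factor on any one subproblem disposes of every face ranked no better, however small the scale of that subproblem may be.

**2.5. THE ALGORITHM SUMMARIZED.** Fix a probability distribution $\pi$ which is positive on every face.

1. Let the list $\mathcal L$ consist of all faces of $C$.
2. Draw $F$ from $\mathcal L$ with probability proportional to $\pi(F)$, and solve $P^F$. If $r(x^F)=0$, return $x^F$. Otherwise set $b\leftarrow T(x^F)$.
3. Solve $P^{F(b)}$ and call its solution $x$. If $r(x)=0$, return $x$. If (10) holds, go to 5.
4. Set $b\leftarrow b^+$ according to (7), and go to 3.
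5. Delete from $\mathcal L$ every face fathomed by $x$, and go to 2.

By Lemma 1, any point returned is $x^*$.

## 3. Complexity

A *round* begins at each execution of step 2. Theorem 1 bounds the length of a round. The number of rounds is bounded by the familiar argument for finding a minimum through random improvements, used for example by Chan [3]. Put

$$
K=2+\big\lceil5760\,\kappa^{7/2}\ln(416\,\kappa^{17/4})\big\rceil=O(\kappa^{7/2}\log2\kappa).
$$

**THEOREM 3.** *Let $C$ be any known non-empty polyhedron, and let $\varphi$ satisfy (1) with known $\kappa$. The algorithm always terminates with $x^*$, and the expected number of subproblems solved is at most*

$$
K\Big(1+\ln\frac1{\pi(F^*)}\Big).
$$

**PROOF.** Consider a round in which $r(x^F)>0$. By (8) and Lemma 1, the successive solutions $x_0,x_1,\dots$ in step 3 satisfy

$$
r(x_j)<26\,\kappa^{9/4}e^{-\theta j/2}\,r(x^F).
$$

So (10) holds once $j\ge(2/\theta)\ln(416\,\kappa^{17/4})$. Including $P^F$, the round solves at most $K$ subproblems.

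By Theorem 2, $F^*$ always remains in $\mathcal L$. A round which does not end the algorithm leaves only faces $G$ with $\rho_G(x^*)<\rho_F(x^*)$. In particular it deletes $F$, so the algorithm terminates.

Let $p=\pi(F^*)$. We show by induction on $|\mathcal L|$ that, from a list of total probability $w$ containing $F^*$, the expected number of rounds is at most $1+\ln(w/p)$. If $\mathcal L=\{F^*\}$, there is one round.

Otherwise, arrange $\mathcal L$ in non-decreasing order of $\rho_G(x^*)$, with $F^*$ first. Let $s_G$ be the total probability of the faces preceding $G$. The intervals $[s_G,s_G+\pi(G))$ for $G\ne F^*$ partition $[p,w)$.

Drawing $F^*$ ends the algorithm. Drawing another face $F$ either ends it or leaves a shorter list of total probability at most $s_F$. The function $1+\ln(s/p)$ is positive and increasing for $s\ge p$. Hence the expected number of rounds is at most

$$
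\begin{aligned}
1+\frac1w\sum_{F\in\mathcal L\setminus\{F^*\}}\pi(F)\Big(1+\ln\frac{s_F}p\Big)
&\le1+\frac1w\int_p^w\Big(1+\ln\frac sp\Big)\,ds\\
&=1+\ln\frac wp .
\end{aligned}
$$

Initially $w=1$, which gives the result. ∎

**COROLLARY.** *Let $X$ be any known matrix of rank $n$, and let $\varphi$ satisfy (1) with known $\kappa$. Then P can be solved exactly with an expected number of subproblems at most*

$$
K(1+n\ln2).
$$

*Alternatively, given any index set $J_0$, it can be solved with an expected number at most*

$$
K\Big(1+\ln(n+1)+\ln\binom nk\Big),
$$

*where $k$ is the number of indices at which $J_0$ differs from the zero set of the optimum. The value of $k$ need not be known.*

**PROOF.** For the first bound, take $\pi$ uniform on the $2^n$ index sets. For the second, give a set which differs from $J_0$ in $i$ places the probability $1\big/\big((n+1)\binom ni\big)$. ∎

## 4. A lower bound

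Linear growth is unavoidable even for an orthogonal design and a loss arbitrarily close to least squares. The construction hides the signs of the variables at successively finer scales. It realizes the string-guessing problem, which Braun, Guzmán and Pokutta [2] used for non-smooth optimization. Schurr and Szabó [14] obtained the same bound of $n/2$ for abstract orientations of the cube.

**THEOREM 4.** *Let $\kappa>1$ and $X=I_n$. For every randomized algorithm which always solves P, there is an infinitely differentiable loss satisfying (1) on which the expected number of subproblems is at least $n/2$. This holds even if subproblems also report their optimal values.*

**PROOF.** Put $\varepsilon=(\kappa-1)/(\kappa+1)$. Choose a smooth function $\chi$ on $\mathbb R^n$ which equals $1$ for $\|v\|\le\frac12$ and $0$ for $\|v\|\ge1$. Choose $0<\alpha\le\frac14$ so small that the Hessian of each function $v\mapsto\alpha v_j\chi(v)$ has norm at most $\varepsilon$ everywhere.

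Let $R_j=(\alpha/2)^{j-1}$. For $s\in\{-1,1\}^n$, define $p_0=0$ and

$$
p_j=\begin{cases}p_{j-1}+\alpha R_je_j&\text{if }s_j=1,\\ p_{j-1}&\text{if }s_j=-1,\end{cases}
$$

where $e_j$ is the $j$th unit vector. Put

$$
\psi_s(\lambda)=\tfrac12\|\lambda\|^2-\sum_{j=1}^ns_j\,\alpha R_j\lambda_j\,\chi\Big(\frac{\lambda-p_{j-1}}{R_j}\Big).
$$

Let $B_j$ be the closed ball with centre $p_{j-1}$ and radius $R_j$. Let $B_j'$ be the concentric open ball of half that radius. Since $\alpha R_j+R_{j+1}<R_j/2$, we have $B_{j+1}\subset B_j'$.

The $j$th coordinate of $p_{j-1}$ is zero. The $j$th summand is therefore $s_jR_j^2\,\alpha v_j\chi(v)$, with $v=(\lambda-p_{j-1})/R_j$. Its Hessian has norm at most $\varepsilon$ and vanishes outside $B_j\setminus B_j'$. These shells are disjoint, so the eigenvalues of $\nabla^2\psi_s$ lie in $[1-\varepsilon,1+\varepsilon]$. Thus $\varphi_s=\frac12(\kappa+1)\psi_s$ satisfies (1).

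Call $J$ *correct at $i$* if either $i\in J$ and $s_i=-1$, or $i\notin J$ and $s_i=1$. Suppose that the first error of $J$ is at $j$. Set

$$
\lambda=\begin{cases}p_{j-1}&\text{if }j\in J,\\ p_{j-1}-\alpha R_je_j&\text{if }j\notin J.\end{cases}
$$

This point lies in $B_1',\dots,B_j'$. In both cases $\|\lambda-p_j\|=\alpha R_j>R_{j+1}$, so it lies outside all later balls. In a neighbourhood of $\lambda$, the function $\psi_s$ therefore coincides with

$$
v\mapsto\tfrac12\|v\|^2-\sum_{i\le j}s_i\,\alpha R_iv_i .
$$

The coordinates of $\lambda$ in $J$ vanish, and so do the partial derivatives at $\lambda$ outside $J$. Hence $\lambda$ solves $P^J$. The solution, gradient and value depend only on $J$ and $s_1,\dots,s_j$.

If $J$ is correct everywhere, the same calculation gives the solution $p_n\ge0$, with positive partial derivatives on $J$. So $p_n$ solves P, and different strings $s$ have different optima. Regard such a $J$ as having its first error at $n+1$.

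Now fix a deterministic algorithm which is correct for every $s$. Let $Z(s)$ be the set of $j\le n$ for which, in the run on $\varphi_s$, some subproblem has its first error at $j$ while all earlier subproblems have their first errors before $j$. The run solves at least $|Z(s)|$ subproblems.

Suppose that $s$ and $s'$ first differ at $i$. The two runs coincide until they choose a subproblem which is correct at $1,\dots,i-1$. They must choose one, since their outputs differ. That subproblem has its first error at $i$ for one string and later for the other. Hence $i$ belongs to exactly one of $Z(s)$ and $Z(s')$.

So $Z$ is a bijection from the $2^n$ strings to the subsets of $\{1,\dots,n\}$, and the average of $|Z(s)|$ is $n/2$. Averaging also over the random choices of a randomized algorithm proves the theorem. ∎

## 5. Extension to other problems

Theorem 3 applies to any polyhedron. Suppose that $\lambda\ge0$ is replaced by $N$ known, consistent linear inequalities. A subproblem now imposes as equations the constraints which are tight on a face, and its multipliers determine the gradient as before.

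The affine hull of a face is determined by at most $n$ independent tight constraints, so there are at most $\sum_{i\le n}\binom Ni$ faces. With $\pi$ uniform, the expected number of subproblems is

$$
O\big(\kappa^{7/2}\log(2\kappa)\;n\log(2+N/n)\big).
$$

This does not depend on the coefficients of the constraints, and no non-degeneracy assumption is needed. For upper and lower bounds on the variables there are at most $3^n$ faces, and the bound is again linear in $n$.

The regression form of the objective is also inessential. Suppose that $L$ is twice differentiable and $H\preceq\nabla^2L\preceq\kappa H$ everywhere, for a known positive definite matrix $H$ and a known $\kappa$. Then the results apply with $X=H^{1/2}$, whatever the condition number of $H$.

## 6. Conclusion

For a known design and known curvature bounds of fixed ratio $\kappa>1$, the worst-case expected number of subproblems needed to solve P exactly is $\Theta(n)$. The linear growth which Clark observed can thus be guaranteed for this class, by a different algorithm, however nearly dependent the columns are.

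Two facts give the upper bound. A fixed reduction in error costs a number of subproblems independent of the dimension and the design. Such a reduction, starting from a randomly chosen subproblem, fathoms every face ranked no better than that one.

Three questions are not settled here. The first is whether the work between subproblems can be made polynomial while the count stays linear. The second is whether the multipliers can be dispensed with, as they are in the modified algorithm of [4]. The third is whether a bound polynomial in $n$ alone holds for all strictly convex objectives.
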